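# Overlapping Correlations: Depth Lower Bounds for Approximating a Hypergraph Layer with Dynamic Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph backbones rest on the claim that high-order correlations cannot be reduced to pairwise message passing. For the Vision Correlator (ViC), this has been proved only for exact representation by one layer on a fixed graph. Graph backbones, however, are deep and rebuild their graphs from the features. We study deterministic networks on $N$ tokens in which each vertex reads $k$ vertices per layer, chosen by arbitrary pairwise scores, with no limit on width, precision or local computation. For every $\delta>0$ and large $N$, we construct one ViC block that such networks cannot approximate to worst-case error $1/5$ in fewer than $(1-\delta)\log N/\log O(k\log N)$ layers. The block has constantly many channels and polynomially many hyperedges of order $O(\log N)$. For superpolylogarithmic $k$ the leading constant cannot exceed one, since $\lceil\log_{k+1}N\rceil$ layers compute every map. We then allow global sums as well. One softmax attention head of constant dimension, with polynomially large logits, still needs $\Omega(\log N/\log(k\log N))$ layers, even with $N^{9/8}$ vertices and $N^{1/64}$ pooled bits. The difficulty comes from overlap: for an explicit family of hypergraphs and $k\ge\log^2N$, the depth drops from $\Theta(\log N/\log k)$ to a constant as the number of vertices passes from polynomially below to polynomially above the number of incidences.

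## 1 Introduction

Many visual backbones first decide which tokens should communicate and then pass messages among them. Vision GNN [2] and dynamic graph CNNs [3] connect each token to its nearest neighbors in feature space. Top-$k$ attention keeps the highest-scoring keys. The Vision Correlator of Lei et al. [1] adds hyperedges: each anchor selects a group of tokens and averages it, and each token takes a channel-wise maximum over its groups and neighbors. The last step is called Differential Mixed Aggregation (DMA).

Lei et al. show that one graph layer cannot exactly represent DMA when the structure is held fixed. They leave the full input-dependent block open [1, Remark A.14]. Their setting also excludes depth, approximation, auxiliary vertices and edge attributes. The question behind their work is therefore still unanswered: can a deep graph backbone that chooses its own edges do the job of a hypergraph block?

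For a fixed graph of degree $k$, one can count receptive fields. This fails for dynamic graphs, because every choice of a neighbor depends on all tokens. Indeed, selection can approximate the mean of all $N$ tokens, on every input, in $O(\log\log N)$ layers with nearly linearly many vertices. Global pooling returns that mean at once.

This paper shows that these shortcuts fail when many hyperedges overlap. We prove that *a shallow dynamic graph network has a blind spot at a typical hyperedge of a typical binary input: almost all members of the hyperedge can be overwritten without a given vertex noticing*. This holds for uniform regular hypergraphs in which two hyperedges share at most one vertex and the incidences polynomially outnumber the vertices of the network.

All our lower bounds concern deterministic networks and worst-case error. Our contributions are the following.

- We construct a complete ViC block whose approximation by dynamic graphs needs almost the depth at which every function becomes computable, when $k$ is superpolylogarithmic. The bound allows unlimited width, arbitrary edge attributes and any prescribed polynomial number of auxiliary vertices.
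- We prove a lower bound for all sufficiently spread hypergraphs against networks that also use a limited number of globally pooled bits. It gives an unconditional depth bound for approximating one softmax head by non-causal combinations of top-$k$ attention and fixed-point linear attention.
- For an explicit family, we determine up to a factor $N^{o(1)}$ how many vertices a constant-depth simulation of polylogarithmic degree needs: one per incidence.

## 2 Related Work

### 2.1 Pairwise and High-order Architectures

Sanford et al. separate one attention layer from third-order attention [4], and prove multi-layer bounds for kernelized and fixed-mask attention [5]. Chen et al. [6] treat deep decoders and explain why bounds for general encoders face circuit complexity barriers. Ye et al. [7] study hybrid and block-sparse attention, and Ding [8] proves average-case bounds for multi-layer top-$k$ attention. These models limit the bits in a state, whereas our states are unrestricted.

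Combinations of sparse and low-rank attention are a standard substitute for softmax [9]. De Schouwer et al. [10] show that sufficiently many top-$k$ layers approximate full attention. We bound how many are needed. Jiang et al. [11] compare hypergraph architectures by the structures they distinguish, and Rommens et al. [12] study interaction order under exact representation. In our setting the competing network knows the hypergraph in advance and only has to approximate.

### 2.2 Selection and Parallel Computation

Constant-depth hard attention cannot compute parity [13] and lies in $\mathsf{AC}^0$ [14]. Beame and Håstad [15] prove an $\Omega(\log N/\log\log N)$ time bound for parity on concurrent-write machines with unbounded words. These results do not yield ours. Approximate means are in $\mathsf{AC}^0$ [16], and global pooling computes parity. For a single approximate count with linearly many processors, the known bounds are of order $\log\log N$ [17, 18].

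Our proof builds on two known methods. The first is simultaneous switching [19, 20], which we prove for selection layers by Razborov's encoding argument [21]. The second is the method of Rossman [22] and Amano [23], which counts small sets on which a gate is fully sensitive. We apply it to overlapping averages at unbounded width, and add an argument that cancels global sums. Our upper bound adapts the constructions in [16, 18].

## 3 Theoretical Results for High-order Correlation Modeling

Let $\mathcal K=(V,\mathcal E)$ have $N$ vertices and $M$ hyperedges, each of size $n$. For $X\in[0,1]^V$, define the hyperedge means and the scalar DMA operator by
$$\mu_e(X)=\frac1n\sum_{u\in e}x_u,\qquad \mathcal T(X)_v=\max\Big\{x_v,\ \max_{e\ni v}\mu_e(X)\Big\}.\tag{1}$$
We call $\mathcal K$ *$(\theta,j)$-spread* if each set $J$ of at most $j$ vertices lies in at most $\theta^{|J|}M$ hyperedges.

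A *dynamic graph network* has $P\ge N$ vertices and $L$ layers. In a layer, each vertex chooses $k$ vertices by maximizing scores, reads their entire states, and updates its own. The network may also broadcast sums over all vertices, using $B$ bits in total. Appendix A.1 gives the formal definition. Logarithms are binary unless written $\ln$, and throughout
$$r=\lceil\log P\rceil,\qquad \Lambda=200(k+1)r.\tag{2}$$

**Theorem 3.1** (Irreducibility with global pooling)**.** *Let $\mathcal K$ be $(\theta,2)$-spread, with $n\ge200\ln(4M)$. Suppose that a dynamic graph network does one of the following on every $X\in\{0,1\}^V$:*

*(a) it outputs each $\mu_e(X)$ within $0.49$, at a vertex assigned to $e$;*

*(b) it outputs each $\mathcal T(X)_v$ within $1/5$, at $v$.*

*Then*
$$(B+r)^4\,\Lambda^{2L}>10^{-10}\,\frac{n}{\theta^2P}.\tag{3}$$

If $\mathcal K$ is regular and two vertices share at most $\lambda$ hyperedges, counting pairs gives $(n/N)^2\le2\lambda/M$. We may then take $\theta^2=2\lambda/M$. For bounded $\lambda$, the right side of (3) is proportional to $Mn/P$, the number of incidences per network vertex.

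**Theorem 3.2** (Irreducibility of a complete ViC block)**.** *Fix $a\ge1$ and $\delta\in(0,1)$. For all large $N$ there is a ViC block with $O(1)$ channels, $N^{O(1)}$ anchors and hyperedges of order $O(\log N)$ with the following property. Every dynamic graph network with $P\le N^a$ and $B=0$ that approximates the block entrywise within $1/5$ on all inputs has*
$$L>(1-\delta)\frac{\log N}{\log\Lambda}.\tag{4}$$
*The implied constants depend only on $a$ and $\delta$.*

**Theorem 3.3** (Upper bounds)**.**

*(a) Every map of $N$ tokens is computed exactly with $P=N$, $B=0$ and $L=\lceil\log N/\log(k+1)\rceil$.*

*(b) Fix $\varepsilon>0$, and let $N$ be large and $k\ge\log^2N$. For an integer $2\le G\le n$, put $\ell=1+\lceil\log(\log n/\log G)\rceil$. For every $\mathcal K$, all quantities in (1) can be approximated within $\varepsilon$ on $[0,1]^V$ with $B=0$, $L=3\ell+1$ and $P=N+O((G+\ell)Mn)$.*

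For $k=(\log N)^{\omega(1)}$ we have $\log\Lambda=(1+o(1))\log(k+1)$. One ViC block is then asymptotically as hard, up to the factor $1-\delta$, as any map of the tokens. At constant depth $L$, it needs degree $k\ge N^{(1-\delta)/L-o(1)}$, and degree $\lceil N^{1/L}\rceil$ suffices.

## 4 Methodology

### 4.1 Overview

We start from a uniformly random binary input $X$ and a random hyperedge $e$. The goal is to move $\mu_e$ by a constant while leaving the output of a chosen vertex unchanged. A random restriction alone cannot do this, since it fixes almost all of $e$. We therefore use restrictions only to count interactions near $X$. Appendix A contains the complete proofs.

### 4.2 Controlling Dynamic Selection

**Few sets interact.** Call a set of tokens *fully sensitive* if some vertex depends on every one of them when all other tokens are held at $X$. A switching lemma for selection layers shows that the expected number of such $j$-sets is $O_j(PD^j)$, where $D=(B+r)\Lambda^L$. A typical hyperedge of a spread hypergraph contains few of them.

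**Small tests control a large subcube.** A new candidate can displace a chosen neighbor only by beating it on its own. Consequently, if a set $I$ contains no fully sensitive pair, each vertex depends on at most one token of $I$, over all $2^{|I|}$ assignments. The same principle for larger sets gives Theorem 3.2.

### 4.3 Cancelling Global Pooling

Changing $e$ may change a global sum, which every vertex sees. We give each member of $e$ a private set of random companions. An entropy bound shows that most members can be flipped, together with some companions, without changing any pooled value. Since each vertex sees at most one of these changes, their effects on the sums add. Every combination of them therefore preserves all pooled values.

## 5 Results for Visual Backbones

### 5.1 Setup

Let $s\ge1$, $n>s$ and $A\ge1$ be integers with $(s+1)An^{s+1}\le N$. Place tokens at the points of $[n]\times[(s+1)An^s]$, and place any remaining tokens at $(0,-1),(0,-2),\dots$. The hypergraph $\mathcal K_s(n,A)$ has one hyperedge
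$$e_f=\{(i,f(i)):i\in[n]\}$$
for each polynomial $f(i)=a_0+\dots+a_si^s$ with coefficients in $[A]$. Lemma A.11 shows that it is $(1/A,s+1)$-spread, and that a ViC block with $3s+4$ channels induces it and computes $\mathcal T$. The three corollaries below are proved in Appendix B.

### 5.2 Comparison with Dynamic Graphs

**Corollary 5.1.** *Let $N$ be large, $n\ge500\ln N$ and $A\le N/(2n^2)$. There is a ViC block with seven channels, $M=A^2$ anchors and hyperedges of order $n$ such that any dynamic graph network approximating it within $1/5$ satisfies*
$$(B+r)^4\Lambda^{2L}>10^{-10}Mn/P.$$
*For fixed $\delta>0$, the conditions $P\le MnN^{-\delta}$ and $B\le N^{\delta/8}$ give $L\ge(\delta/5)\log N/\log\Lambda$.*

This applies, for example, to about $N^{1.01}$ hyperedges of logarithmic order. It also applies to fewer than $N$ hyperedges of order $\Theta(N^{1/4})$.

### 5.3 Comparison with Attention

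**Corollary 5.2** (Sparse and pooled attention)**.** *For large $N$ there is one softmax attention head, with six-dimensional queries and keys, with the following property. On inputs with binary values and polynomially bounded logits, approximating it within $0.48$ by a dynamic graph network with $P\le N^{9/8}$ and $B\le N^{1/64}$ requires $L=\Omega(\log N/\log(k\log N))$.*

The constant output $1/2$ already has error $0.5$. By Theorem 3.3(a), the depth bound is tight for $\log N\le k\le N$.

The corollary also limits ViC itself. A ViC block with $M'$ anchors and $C$ channels consists of three layers of degree $\max(k_{\rm loc},k_{\rm glb},C)$ on $N+M'$ vertices. Tokens read their neighbors, anchors read their members, and tokens choose an incident anchor for each channel. Thus a ViC backbone with at most $N$ anchors per block and polylogarithmic $k_{\rm loc},k_{\rm glb},C$ needs $\Omega(\log N/\log\log N)$ blocks to approximate this head.

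Dense attention is covered under a stability assumption. In a *dense network* with $w$ channels, each layer gives each token $v$ a list of $w$ softmax averages over all tokens $u$. The logits, and the values in $[0,1]$, are arbitrary functions of $(v,u,h_v,h_u)$. Updates are arbitrary.

**Corollary 5.3** (Stable dense attention)**.** *Take the block of Theorem 3.2 with $a=5$ and $\delta=1/2$. Suppose a dense network with $w\le N$ stays within $1/5$ of it on all inputs, under all perturbations of size at most $\xi\in(0,1)$ to its averages. Then its depth is $\Omega\big(\log N/\log(w\xi^{-1}\log N)\big)$.*

### 5.4 Effect of Auxiliary Vertices

Table 1 combines Theorems 3.1 and 3.3. Its last two rows use $G=2$ and $G=\min(n,\lceil N^\delta\rceil)$.

Table 1: Depth needed to approximate $\mathcal T$ within $1/5$ on $\mathcal K_1(n,A)$, for $n\ge500\ln N$, $Mn\ge N^{1+\delta}$, $\log^2N\le k\le N$ and $B\le N^{\delta/8}$.

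| Vertices | Depth |
|---|---|
| $N\le P\le MnN^{-\delta}$ | $\Theta_\delta(\log N/\log k)$ |
| $O(Mn\log\log N)$ | $O(\log\log N)$ |
| $O(MnN^{\delta})$ | $O_\delta(1)$ |

Disjoint hyperedges have $Mn\le N$. However large they are, $O(\log\log N)$ layers on $O(N\log\log N)$ vertices approximate them. High order without overlap therefore does not force logarithmic depth.

## 6 Conclusion

One block with many overlapping hyperedges cannot be uniformly approximated by a shallow deterministic network of low degree, however wide the network is and however it scores its edges. For polylogarithmic degree, a limited amount of global pooling does not change the order of the required depth. The same obstruction applies to sparse replacements for softmax attention.

# Appendix

## A Proof of the Irreducibility Results

### A.1 Formal setup

**Definition A.1** (Dynamic graph network)**.** The network has an ordered vertex set $W\supseteq V$ of size $P\ge2$. States take values in arbitrary sets. Initially $h_v$ is the input token for $v\in V$, and a constant otherwise. A public bit string, the *transcript*, is initially empty. All functions below are arbitrary and may depend on the layer, the vertices involved and the current transcript.

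- In a **layer**, each vertex $v$ makes $k$ choices in turn. For choice $i$, it gives every $u\in W$ a real score depending on $h_v$, $h_u$ and its earlier pairs $(u_1,h_{u_1}),\dots,(u_{i-1},h_{u_{i-1}})$. The vertex $u_i$ has the highest score, with ties broken by the order on $W$. All vertices then update simultaneously, each as a function of its own state and its $k$ pairs.
- A **pooling** of $b\ge1$ bits appends $\sum_{u\in W}\phi_u(h_u)\bmod2^b$ to the transcript, for integer-valued $\phi_u$. Any number of poolings may precede a layer or follow the last one. The transcript determines $b$ and whether to pool again. Its length never exceeds $B$.

Each output is a function of the final transcript and the final state of one vertex.

Layers include multi-head top-$k$ attention, nearest-neighbor graphs, and $k$-channel max aggregation on the complete graph. A choice can be limited to a fixed set by mapping its scores into $(0,1)$ and scoring other vertices $0$. Poolings include fixed-point sums for virtual nodes and non-causal linear attention.

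For the lower bounds, inputs lie in $\{0,1\}^V$. Write $\tau(X)$ for the final transcript. The final transcripts form a prefix-free set, so there are at most $2^B$ of them.

**Definition A.2** (Frozen network and records)**.** For a final transcript $\tau$, the network $\mathcal N_\tau$ takes all pooling results from $\tau$ instead of computing them. The *record* $g_v^t$ of $v$ in $\mathcal N_\tau$ starts as the initial state and evolves by
$$g_v^t=\big(g_v^{t-1},(u_1,g^{t-1}_{u_1}),\dots,(u_k,g^{t-1}_{u_k})\big).$$

A record determines the state and the earlier records of its vertex. By induction over the poolings, $\tau(Y)=\tau$ holds exactly when every pooled sum, evaluated on the states of $\mathcal N_\tau$ at $Y$, agrees with $\tau$. In that case the two networks have the same run on $Y$.

**Definition A.3** (Fully sensitive sets)**.** Let $Q(X,J)$ be the set of inputs that agree with $X$ outside $J$. The set $J$ is *fully sensitive* for a function $f$ at $X$ if the restriction of $f$ to $Q(X,J)$ depends on every coordinate of $J$. Let $\Gamma_j(X)$ be the family of $j$-sets that are fully sensitive at $X$ for some final record of the fixed network $\mathcal N_{\tau(X)}$.

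A set that is fully sensitive for an earlier record is also fully sensitive for the final record of that vertex.

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit. The *depth* of a function is the least depth of a decision tree computing it, with arbitrary leaf labels.

### A.2 A switching lemma for dynamic graphs

**Lemma A.4** (Forcing a read)**.** *In $\mathcal N_\tau$, suppose that all records $g_u^{t-1}$ have depth at most $r$ on some subcube. For each $v$ and each $Y$ in that subcube, there is a list $R_v(Y)$ of at most $(k+1)r$ variables, with the following property. If a further restriction $\rho$ leaves $g_v^t$ nonconstant, then there are a nonempty set $U$ of free variables and an assignment $\sigma$ to $U$ such that $U\subseteq R_v(Y)$ for every $Y$ extending $\rho\sigma$.*

*Proof.* Fix a tree of depth at most $r$ for each $g_u^{t-1}$. Let $R_v(Y)$ list the variables queried on $Y$ by the trees of $v$ and of its $k$ chosen vertices.

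Follow $\rho$ down the tree of $v$. If a free variable is met, take it as $U$, with either value as $\sigma$.

Otherwise $\rho$ determines $g_v^{t-1}$. Suppose it also determines the first $i-1$ chosen vertices and their records. The scores of choice $i$, with the tie-breaking order, then rank the pairs consisting of a vertex $u$ and a leaf of its tree. Take a highest-ranked pair whose leaf is consistent with $\rho$. On every extension of $\rho$ that reaches this leaf, choice $i$ is $u$.

If the path to this leaf contains free variables, let $U$ consist of them and let $\sigma$ follow the path. If it does not, $\rho$ determines choice $i$ and its record, and we continue. Since $g_v^t$ is nonconstant, the first case occurs for some $i\le k$. □

**Lemma A.5** (Simultaneous switching)**.** *Under the hypothesis of Lemma A.4, let $\rho$ be $p$-random with $p=1/(100(k+1)r)$, and let $s\ge0$ be an integer. With probability at least $1-2^{-s}$, there is a decision tree of depth at most $s$ on the free variables such that, at each of its leaves, all records $g_v^t$ have depth at most $r$.*

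*Proof.* Fix a pair $(U,\sigma)$ from Lemma A.4 for every vertex and restriction to which it applies. The *canonical tree* of $v$ queries the whole block $U$, adds the answers to the restriction, and repeats until $g_v^t$ is constant.

Build a common tree in rounds. If all records have depth at most $r$ under the current restriction, stop. Otherwise take the first vertex $v$ whose record has greater depth, and the first branch of its canonical tree with more than $r$ queries. Query all variables of that branch, and continue after each possible set of answers.

Suppose the common tree has a root-to-leaf path with $m>s$ queries, and fix one such path. It has at most $m/r$ rounds, and its variables are partitioned into blocks. Each variable has three associated bits:

- its forcing value $\sigma$;
- its value $\alpha$ on the chosen canonical branch;
- its value $\pi$ on the common path.

Let $\rho^*$ extend $\rho$ by all $m$ forcing values. We recover $\rho$ from $\rho^*$ and some advice. For each round, the advice names $v$. For each variable, it gives a position in a list, the bits $\alpha$ and $\pi$, and one of three markers: inside a block, end of a block, or end of a round.

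The decoder starts from $\rho^*$ and treats the blocks in order. It fills the free variables with zeros to obtain $Y$, and reads the block from the advised positions of $R_v(Y)$. It then overwrites that block with its $\alpha$ values. At the end of a round, it overwrites the variables of the round with their $\pi$ values.

Before each block, the decoder's restriction extends both the restriction that defined the block and the block's forcing values. By Lemma A.4 the block lies in $R_v(Y)$, so suitable positions exist. At the end, freeing the $m$ recovered variables gives $\rho$.

For fixed $m$, the number of advice strings is at most
$$(12(k+1)r)^mP^{m/r}\le(24(k+1)r)^m.$$
Also $\Pr[\rho]=(2p/(1-p))^m\Pr[\rho^*]$. The restrictions encoded with this $m$ therefore have total probability at most $(48/99)^m\le2^{-m}$. Summing over $m>s$ proves the lemma. □

**Lemma A.6** (All layers)**.** *Let $z\ge0$ be an integer. After a $p^L$-random restriction, with probability at least $1-2^{-z}$, all final records of $\mathcal N_\tau$ have depth at most $2^L(z+2)+r$.*

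*Proof.* Apply $L$ independent $p$-random restrictions in turn. We maintain a common tree of depth at most $S_t$ at whose leaves all records $g_v^t$ have depth at most $r$. Initially $S_0=0$.

At step $t$, apply Lemma A.5 with $s=S_{t-1}+z+t$ at each of the at most $2^{S_{t-1}}$ leaves. All applications succeed except with probability $2^{-z-t}$. Attach the new trees and prune the branches inconsistent with the new restriction. This gives $S_t=2S_{t-1}+z+t$, so
$$S_L=\sum_{t=1}^L2^{L-t}(z+t)\le2^L(z+2).$$
The failure probabilities sum to at most $2^{-z}$. □

### A.3 From small sensitive sets to large subcubes

**Lemma A.7** (Few fully sensitive sets)**.** *Let $D=(B+r)\Lambda^L$. For uniform $X$ and $j\ge1$,*
$$\mathbb E|\Gamma_j(X)|\le c_jPD^j,\qquad c_j=2^{1+j(j-1)/2}(j+3)^j.\tag{5}$$
*In particular, $c_2=100$.*

*Proof.* First consider one decision tree of depth $d$. Let $J$ be fully sensitive for it at $X$, and let $J'\subsetneq J$. Some variable of $J\setminus J'$ is queried on an input of $Q(X,J')$, since otherwise the function on $Q(X,J)$ would depend only on $J'$. We can therefore list $J$ one element at a time, with at most $2^id$ options after $i$ elements. So there are at most $2^{j(j-1)/2}d^j$ fully sensitive $j$-sets.

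Now draw $S\subseteq V$, independently of $X$, including each vertex independently with probability $p^L$. Fixing $X$ outside $S$ is a $p^L$-random restriction. Apply Lemma A.6 with $z=B+jr$ to every $\mathcal N_\tau$. Except with probability $2^{-jr}\le N^{-j}$, all final records of all these networks have depth at most $d=2^L(j+3)(B+r)$. Counting the members of $\Gamma_j(X)$ that lie in $S$ gives
$$p^{Lj}\,\mathbb E|\Gamma_j(X)|\le P\,2^{j(j-1)/2}d^j+N^j\cdot N^{-j}.$$
Since $2/p=\Lambda$, this implies (5). □

**Lemma A.8** (Local tests control a subcube)**.** *Let $c\ge1$. Suppose that $I\subseteq V$ contains no member of $\Gamma_j(X)$ for $c<j\le2c$. Then, on $Q(X,I)$, every record of $\mathcal N_{\tau(X)}$ depends on at most $c$ coordinates.*

*Proof.* We use induction on $t$. The claim is clear for $t=0$. Suppose that each $g_u^{t-1}$ depends only on a set $J_u\subseteq I$ of size at most $c$.

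Fix $v$. Among the subsets of $I$ of size at most $c$ that are fully sensitive for $g_v^t$ at $X$, let $J$ be maximal under inclusion. The empty set qualifies, so $J$ exists.

For any $u$, consider the set of coordinates on which $g_v^t$ depends within $Q(X,J\cup J_u)$. It contains $J$, is fully sensitive, and has size at most $2c$. By hypothesis its size is at most $c$, so it equals $J$.

Take $Y\in Q(X,I)$. Let $Z$ agree with $Y$ on $J$, and let $Z_u$ agree with $Y$ on $J\cup J_u$. Both agree with $X$ elsewhere. Then
$$g_v^t(Z_u)=g_v^t(Z),\qquad g_u^{t-1}(Z_u)=g_u^{t-1}(Y)\qquad\text{for every }u.\tag{6}$$
If $u=v$, or if $v$ chooses $u$ on $Z$, then $g_v^t(Z)$ contains the previous record of $u$. For these $u$, (6) gives $g_u^{t-1}(Y)=g_u^{t-1}(Z)$.

It remains to show that $v$ makes the same choices on $Y$ as on $Z$. Suppose the first $i-1$ choices agree. Choice $i$ then uses the same scoring rule on $Y$, on $Z$ and on every $Z_u$. Let $u_i$ be its winner on $Z$. By (6), $u_i$ also wins on $Z_u$, with the same record, and there $u$ holds the record that it holds on $Y$. Hence $u$ does not beat $u_i$ on $Y$. This holds for all $u$, so $u_i$ wins on $Y$.

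Thus $g_v^t(Y)=g_v^t(Z)$, and $g_v^t$ depends only on $J$. □

### A.4 Blind spots in the presence of pooling

**Theorem A.9** (Blind spots)**.** *Let $\mathcal K$ be $(\theta,2)$-spread with $n\ge2$. Put $\omega=n/(\theta^2P)$, let $0<\gamma\le1$, and suppose*
$$(B+r)^4\Lambda^{2L}\le\gamma^3\omega/4000.\tag{7}$$
*For each input $X$ and hyperedge $e$ there are a set $U\subseteq e$ and inputs $(X^F)_{F\subseteq U}$, with $X^\emptyset=X$, such that:*

1. *inside $e$, the input $X^F$ differs from $X$ exactly on $F$;*
2. *the outputs of each vertex on $X^F$ depend on at most one of the bits $\mathbf 1[u\in F]$;*
3. *for independent uniform $X$ and $e$, we have $\mathbb E|U|\ge(1-\gamma)n$.*

*Proof.* **Step 1: random companions.** List the members of $e$ in uniformly random order. Each entry has law $\nu(u)=\deg(u)/(Mn)\le\theta/n$. Put
$$T=\lfloor2B/\gamma\rfloor+1\le2(B+r)/\gamma.$$
Give each member $T-1$ independent companions drawn from $\nu$. A member $u$ and its companions form a block $\beta_u$ of $T$ samples. Call $u$ *spoiled* if one of the following holds:

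(i) a sample in its block equals another of the $nT$ samples;

(ii) a sample in its block forms a pair in $\Gamma_2(X)$ with another sample;

(iii) no $Y\in Q(X,\beta_u)$ has both $y_u\ne x_u$ and $\tau(Y)=\tau(X)$.

**Step 2: few members are spoiled.** Fix a position in the list of members. Events (i) and (ii) concern at most $nT^2$ pairs of samples.

Two members never coincide, and any other pair coincides with probability at most $\theta/n$. So (i) has probability at most $T^2\theta$. The average degree is $Mn/N$, so $\theta\ge n/N\ge n/P$, and therefore $\theta\le1/\omega$.

A pair of samples that includes a companion equals a given two-element set with probability at most $2\theta^2/n^2$. For two members, this probability is at most $\theta^2/\binom n2\le4\theta^2/n^2$. The samples are independent of $X$. By Lemma A.7, (ii) has probability at most
$$nT^2\cdot\frac{4\theta^2}{n^2}\cdot100PD^2=\frac{400T^2D^2}{\omega}.$$

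For (iii), fix a set $\beta$ and the input outside it. The transcript partitions the remaining subcube into at most $2^B$ classes. A class of relative size $q$ has at most $\log(1/q)$ constant coordinates. The expected number of constant coordinates in the class of $X$ is therefore at most the entropy of the partition, which is at most $B$.

The $T$ samples of a single block are independent with law $\nu$, and so are exchangeable. The probability that they are distinct and that the member is a constant coordinate is thus at most $B/T\le\gamma/2$. Blocks with repeated samples are already counted in (i).

By (7), the member is spoiled with probability at most
$$\frac{401T^2D^2}{\omega}+\frac\gamma2\le\frac{1604(B+r)^4\Lambda^{2L}}{\gamma^2\omega}+\frac\gamma2\le\gamma.$$
For each $(X,e)$, fix companions that maximize the number of unspoiled members, and let $U$ be the set of these members. This gives property 3.

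**Step 3: combining the changes.** Write $\tau=\tau(X)$. The blocks $\beta_u$, $u\in U$, are disjoint, and $\beta_u\cap e=\{u\}$. Their union $I$ contains no pair of $\Gamma_2(X)$.

For each $u\in U$, choose $X^{\{u\}}\in Q(X,\beta_u)$ that flips $x_u$ and has transcript $\tau$. Let $X^F$ agree with $X^{\{u\}}$ on $\beta_u$ for each $u\in F$, and with $X$ elsewhere. This gives property 1.

By Lemma A.8 with $c=1$, every state of $\mathcal N_\tau$ depends on at most one coordinate on $Q(X,I)$. Let $\Phi$ be any pooled sum, evaluated on these states. Each summand depends on at most one block. Hence, modulo the relevant power of two,
$$\Phi(X^F)-\Phi(X)=\sum_{u\in F}\big(\Phi(X^{\{u\}})-\Phi(X)\big)=0.$$
It follows that $\tau(X^F)=\tau$. The actual network therefore agrees with $\mathcal N_\tau$ on every $X^F$, which gives property 2. □

**Lemma A.10** (Balanced inputs)**.** *If $n\ge200\ln(4M)$, then with probability at least $3/4$ a uniform $X$ has $\mu_e(X)\le0.55$ for all $e$.*

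*Proof.* By Hoeffding's inequality, the failure probability is at most $M\exp(-n/200)\le1/4$. □

*Proof of Theorem 3.1.* If (3) fails, then (7) holds with $\gamma=1/100$. Note that $n\ge200$.

For (a), choose $X$ and $e$ with $|U|\ge0.99n$. Remove from $U$ the member, if any, on which the vertex assigned to $e$ depends. By choosing $F$, we can set the remaining members all to $0$ or all to $1$. The output is the same in both cases, while the means differ by at least $0.99-1/n>0.98$. One of the two errors exceeds $0.49$.

For (b), Markov's inequality gives $|U|\ge0.98n$ with probability at least $1/2$. Choose such a pair $(X,e)$ for which the event in Lemma A.10 also holds. Some $v\in e$ has $x_v=0$, so $\mathcal T(X)_v\le0.55$. Set all members of $U$ to $1$, except the one on which $v$ may depend. The output at $v$ is unchanged, while $\mathcal T_v\ge\mu_e\ge0.98-1/n>0.97$. One of the two errors exceeds $1/5$. □

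### A.5 Connection to the complete ViC block

We recall the block of [1, Section 4], at inference time. Each token feature in $\mathbb R^C$ is mixed with the mean of its $k_{\rm loc}$ nearest neighbors, with the token itself among the candidates. Each anchor scores the mixed features by an inner product divided by $\sqrt C$, and keeps the top $k_{\rm glb}$ tokens. Its hyperedge feature is the softmax-weighted mean of their original features. A token with feature $z$ outputs $\phi([z\mid d])$, where $d$ is the channel-wise maximum of $z'-z$ over the features $z'$ of its neighbors and incident hyperedges.

**Lemma A.11** (Inducing the hypergraph)**.** *The hypergraph $\mathcal K_s(n,A)$ has $M=A^{s+1}$ hyperedges and is $(1/A,s+1)$-spread. There is a ViC block with $C=3s+4$, $M$ anchors and $k_{\rm glb}=n$ whose last output channel is $\mathcal T(X)$, when the last input channel is $X$ and the other channels hold fixed positional features.*

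*Proof.* Since $n>s$, distinct polynomials give distinct hyperedges. Suppose $j\le s+1$ points lie in a common hyperedge, so their first coordinates are distinct. For each choice of $a_j,\dots,a_s$, interpolation allows at most one choice of $a_0,\dots,a_{j-1}$. The points therefore lie in at most $A^{-j}M$ hyperedges.

Give the token at $(i,y)$ the $3s+3$ positional features
$$y^2,\qquad yi^m\ \ (0\le m\le s),\qquad i^m\ \ (0\le m\le2s).$$
Let the anchor for $f$ hold the coefficients of $-(y-f(i))^2$ in these features, and zero in the last channel. Use Euclidean neighbors with $k_{\rm loc}=1$. Each token is then its own neighbor, and mixing leaves it unchanged.

Members of $e_f$ score $0$, and all other tokens score at most $-1/\sqrt C$. The anchor therefore selects $e_f$, with uniform weights. Taking $\phi([z\mid d])=z+d$ gives $\mathcal T(X)$ in the last channel. □

The positional features are constants of the vertices. A network that approximates this block thus approximates $\mathcal T$ on $\{0,1\}^V$. The selections have a positive margin, so the lower bounds do not exploit ties.

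*Proof of Theorem 3.2.* Set
$$c=\lceil2a/\delta\rceil,\quad s=2c-1,\quad n=\lceil250(s+1)\ln N\rceil,\quad A=\Big\lfloor\frac{N}{(s+1)n^{s+1}}\Big\rfloor,$$
and take the block of Lemma A.11. For large $N$ we have $n\ge200\ln(4M)$.

Suppose that $\Lambda^L\le N^{1-\delta}$. Since $B=0$, we have $D/A=r\Lambda^L/A\le N^{-\delta/2}$ for large $N$. Draw $X$ and $e$ uniformly. By Lemma A.7 and spreadness, the probability that $e$ contains a member of some $\Gamma_j(X)$ with $c<j\le2c$ is at most
$$\sum_{j=c+1}^{2c}c_jP(D/A)^j=O\big(N^{a-\delta(c+1)/2}\big)=o(1).$$

Choose $(X,e)$ for which this does not happen and the event in Lemma A.10 holds. Take $v\in e$ with $x_v=0$. By Lemma A.8, the output at $v$ depends on at most $c$ coordinates on $Q(X,e)$. Set all other members of $e$ to $1$. The output is unchanged, while $\mathcal T_v$ moves from at most $0.55$ to at least $1-c/n>0.97$. One of the two errors exceeds $1/5$, a contradiction. □

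## B Upper Bounds and Consequences

### B.1 Averaging by selection

**Lemma B.1** (Averaging gadget)**.** *Suppose $g$ vertices hold pairs $(y_i,\lambda_i)\in[0,1]\times\mathbb R$, and let $0<\eta\le1/2$. Three layers of degree $O(\eta^{-2}\log(g/\eta))$, with at most $3g^2$ auxiliary vertices, compute $\sum_i\mathrm{softmax}(\lambda)_i\,y_i$ within $4\eta$ on every input. The estimate lies in $[0,1]$.*

*Proof.* Subtract the largest logit, clip the logits from below at $-\ln(g/\eta)$, and round both logits and values down to multiples of $\eta$. Clipping adds weight at most $\eta$ to a total of at least $1$. Rounding the logits removes at most an $\eta$ fraction of the weight. With the rounding of the values, the weighted mean changes by at most $3\eta$. There are at most $K^g$ rounded inputs, where $K=(2/\eta)(2+\eta^{-1}\ln(g/\eta))$.

Use $g^2$ sampler vertices. Each first reads the largest logit. It then makes $m$ choices, each maximizing the rounded logit plus a fixed noise vector, and averages the rounded values that it reads.

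Draw all noise entries independently from the standard Gumbel law. For a fixed rounded input, the choices are independent softmax samples. A sampler is *bad* if it misses the rounded mean by more than $\eta$, which has probability at most $2\exp(-2\eta^2m)$. The probability that some rounded input has $g$ bad samplers is at most
$$\big(2Kg^2\exp(-2\eta^2m)\big)^g.$$
This is below $1$ for a suitable $m=O(\eta^{-2}\log(g/\eta))$. Fix noise for which every input has fewer than $g$ bad samplers.

Arrange the samplers in a $g\times g$ array. The second layer takes the maximum of each row, and the third takes the minimum of these maxima. Every row contains a good sampler, and some row contains only good ones. The result is therefore within $\eta$ of the rounded mean. □

*Proof of Theorem 3.3.* For (a), number the tokens modulo $N$. In layer $t$, let $v$ read and store the states of $v+i(k+1)^{t-1}$ for $1\le i\le k$. After $t$ layers it knows $(k+1)^t$ consecutive inputs. Once it knows all of them, it evaluates the map.

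For (b), put $b_0=1$ and $b_j=G^{2^{j-1}}$. Then $\ell$ is the least index with $b_\ell\ge n$. At level $j$, cut each hyperedge into consecutive blocks of size $b_j$, the last of which may be shorter. Estimate the mean of each block from those of its sub-blocks by Lemma B.1, using the natural logarithms of their sizes as logits.

We may assume $\varepsilon\le1$. With $\eta=\varepsilon/(4\ell)$, the total error is at most $\varepsilon$. Since $\ell=O(\log\log N)$, the degree is at most $\log^2N$ for large $N$.

Level $1$ uses $O(nG)$ vertices per hyperedge. A level $j\ge2$ with $b_j\le n$ has at most $2n/b_j$ blocks, each with at most $\sqrt{b_j}$ sub-blocks, so it uses $O(n)$ vertices. If $b_\ell>n$, the top block has $\lceil n/b_{\ell-1}\rceil\le2\sqrt n$ sub-blocks and also uses $O(n)$ vertices. In one further layer, each token chooses its incident hyperedge with the largest estimate. □

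### B.2 Proofs of the corollaries

*Proof of Corollary 5.1.* Use Lemma A.11 with $s=1$. Since $M\le N^2$, we have $n\ge200\ln(4M)$ for large $N$. With $\theta=1/A$, we have $n/\theta^2=Mn$, and Theorem 3.1(b) gives the inequality. Under the further conditions, $r=O(\log N)$ and $(B+r)^4=O(N^{\delta/2})$. Hence $\Lambda^{2L}=\Omega(N^{\delta/2})$, which gives the depth bound. □

*Proof of Corollary 5.2.* Take $\mathcal K_1(n,n^2)$ with $n=\lfloor(N/2)^{1/4}\rfloor$. It has $M=n^4\le N$ hyperedges and $Mn=\Theta(N^{5/4})$ incidences. Assign the hyperedges to distinct tokens.

Use the six positional features of Lemma A.11 as keys, and the bits $x_u$ as values. Choose the query of the token assigned to $e_f$ so that its logits are $-\ln(100N)(y-f(i))^2$. Each member of $e_f$ has unnormalized weight $1$, and all other tokens together have weight at most $1/100$. The output is thus within $0.01$ of $\mu_{e_f}$.

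A network with error $0.48$ therefore satisfies Theorem 3.1(a). The bounds on $P$ and $B$ give $\Lambda^{2L}=\Omega(N^{1/16})$. □

*Proof of Corollary 5.3.* We simulate each dense layer by five layers. In the first, an auxiliary vertex for each pair $(v,u)$ reads both states and computes the logits and values. In the next three, Lemma B.1 with $\eta=\xi/4$ estimates all $Nw$ averages. In the fifth, each token reads its $w$ estimates and updates.

The auxiliary vertices can be reused, so $P=O(N^3w)\le N^5$ for large $N$. The degree is $O(w+\xi^{-2}\log(N/\xi))$. The estimates are admissible perturbations, so the simulation has error at most $1/5$. Theorem 3.2 completes the proof. □

## C Discussion

**Advantages.** The lower bounds place no smoothness or size condition on the local functions, and they hold at constant error. The hard operator $\mathcal T$ is explicit, monotone and $1$-Lipschitz in the maximum norm. Its hyperedges can be small enough for one vertex to read in a single layer.

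**Scope and limitations.** The results are asymptotic. The published ViC configuration has at most 512 global incidences per block, so they do not explain its measured accuracy. They also concern worst-case error: in Corollary 5.2, fresh random samples would approximate the head with high probability in one layer of logarithmic degree.

Exact dense sums at every vertex lie outside Definition A.1, and dense attention is covered only under the stability assumption of Corollary 5.3. The sharp leading constant is proved only without pooling, and the matching upper bound uses unrestricted width. For constant $k$, a factor of order $\log\log N$ remains between our lower and upper bounds.
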